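# Reweighted Shrinkage Below the Square-Root Barrier for Noisy ℓ₁ Image Restoration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wavelet-based restoration under an ℓ₁ penalty is usually carried out with shrinkage steps, which apply the observation operator, or with reweighted steps, which solve a linear system. For $N$ coefficients and an ill-conditioned operator, the standard high-accuracy bound on the number of such steps is the interior-point bound $O(\sqrt N\log(1/\varepsilon))$. We show that observation noise can lower the exponent. We introduce a continuation method whose cost depends on how many coefficients lie near the singularity of the penalty, and we prove that random data leave few coefficients there. Suppose that the noise is Gaussian and that the regularization parameter, the noise level, and the mean power of the restored image stay fixed as $N$ grows. For every fixed finite blur kernel (with periodic boundaries) and every orthogonal wavelet basis, the method then needs $N^{\nu}$ steps with $\nu<1/2$, up to logarithmic factors and with any prescribed probability below one. For the $9\times9$ uniform blur, $\nu=7/16$. For an arbitrary normalized operator, including redundant frames, it finds the exact minimizer in $O(N^{4/9}\log N)$ steps, provided that the restored coefficients are bounded and the regularization parameters are also randomized. The bounds count products and linear systems, not arithmetic operations.**

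## I. Introduction

Figueiredo, Bioucas-Dias, and Nowak [1] organized the algorithms for wavelet-based deconvolution around two operations. *Iterative shrinkage-thresholding* (IST) applies the observation operator and then a scalar nonlinearity. *Iteratively reweighted shrinkage* (IRS) solves a least squares problem with diagonal weights. In their experiments, IST won under mild blur and IRS under strong blur, and they closed by asking for a method with the strengths of both. They also argued that, because the data are noisy, the singularity of the penalty at the origin does little harm to IRS.

Behind these observations lies a quantitative question: how many steps of the two kinds are needed to minimize the objective accurately under strong blur? For the ℓ₁ penalty, the known bounds for IST and its accelerations are polynomial in the accuracy or in a condition number. Interior-point methods, whose iterations are IRS-type systems, avoid both dependencies, at the price of $\sqrt N$ iterations per digit. Existing smoothed analyses of these methods keep that factor.

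This paper shows that the noise argument of [1] has a quantitative form strong enough to remove a power of $N$. The next three subsections describe the contributions.

### A. A Path That Ignores Settled Coefficients

We replace the central path by a *tapered* path, on which a coefficient loses its weight once it is clearly zero or clearly nonzero. Accelerated IST steps reach the start of the path, and IRS-type steps follow it. Each digit costs $O(\sqrt K)$ systems, where $K$ is essentially the number of unsettled coefficients plus a regularization term (Theorem 1). This result is deterministic.

### B. Deconvolution Under Gaussian Noise

If the operator has polynomially few small singular values, Gaussian noise makes $K$ polynomially smaller than $N$ (Theorem 2). We need the noise level to be not too small, and the power of the restored image not too large, relative to the regularization parameter. The operator may be singular, and the image need not be sparse. The result covers every finite blur kernel with orthogonal wavelets, and gives the exponent $7/16$ for the strong-blur benchmark of [1].

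### C. Arbitrary Operators Under Randomized Penalties

The spectral condition can be dropped if each coefficient has its own randomized regularization parameter and the restored coefficients are bounded. The exponent is then $4/9$, and the minimizer is found exactly (Theorem 3). To our knowledge, this is the first bound below $\sqrt N$ linear systems for exact ℓ₁-regularized least squares in a smoothed model that leaves the matrix arbitrary and the solution dense.

### D. Outline of the Paper

Section II states the problem and reviews related work. Section III presents the tapered path. Section IV bounds the number of coefficients near the singularity, and Section V derives the main results. Section VI summarizes the algorithm and its cost, and Section VII concludes. The proofs are in Appendix A.

## II. Problem Formulation

### A. Wavelet-Based Image Deconvolution

We observe $y=Hx+n$, where the image $x$ is arbitrary and $n$ is white Gaussian noise of variance $\sigma^2$. Let $W$ be a wavelet synthesis matrix with $N\ge3$ columns, and let $A=HW$ have columns $a_i$. As in [1, Prop. 1], we normalize so that $\|A\|_2\le1$. The objective is

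$$L(\theta)=\tfrac12\|y-A\theta\|^2+\sum_i\lambda_i|\theta_i|,\qquad \lambda\le\lambda_i\le2\lambda, \tag{1}$$

with $\lambda>0$. The ℓ₁ criterion of [1] is the case $\lambda_i=\lambda$. We write $G=A^TA$ and $b=A^Ty$.

For $\xi>0$, let $\theta^\xi$ minimize $L(\theta)+\frac\xi2\|\theta\|^2$. Its correlations and slacks are

$$z^\xi=b-(G+\xi I)\theta^\xi,\qquad h_i^\xi=\lambda_i-|z_i^\xi|.$$

Let $\theta^*$ be the minimizer of $L$ of least norm, and define $z^*$ and $h^*$ by the same formulas with $\xi=0$. In both cases, optimality means

$$h_i\ge0,\qquad z_i\theta_i=\lambda_i|\theta_i|\qquad\text{for all } i. \tag{2}$$

We use the standard facts that $\|\theta^\xi\|\le\|\theta^*\|$ and that $\theta^\xi\to\theta^*$ as $\xi\to0$.

### B. Cost Model

A *call* is one of the following operations:

- a product by $A$ or $A^T$, as in IST;
- the solution of a nonsingular system whose matrix is $G$ plus a nonnegative diagonal, possibly with some coordinates deleted, as in IRS [1, Eq. (31)].

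All other operations will be coordinatewise or inner products. We assume exact arithmetic. As is usual for shrinkage rules, we treat the solution of a monotone scalar equation as elementary.

### C. The Source of the Difficulty

By (2), at least one of $|\theta_i^*|$ and $h_i^*$ vanishes. If the other is large, coefficient $i$ is easy to classify. The logarithmic barrier nevertheless gives every coefficient the same weight, and the step length is the inverse square root of the total weight.

Simply discarding the easy coefficients is unsafe. An approximate solution misclassifies a few of them, and under strong blur a few errors can move all the others. The weights must therefore vary along the path.

### D. Related Problems and Approaches

TwIST [2] and FISTA [3] accelerate IST. The $O(\|\theta^*\|^2/k^2)$ bound for FISTA already requires order $\sqrt N$ steps to guarantee a constant objective gap when $\|\theta^*\|^2$ is of order $N$. Ouyang [4] obtained an $O(1/k^3)$ rate over the ℓ₁ ball, which is still polynomial in the accuracy. Linear rates are known under restricted eigenvalue conditions [5], [6], or in terms of growth constants and the smallest complementarity margin [7]. Homotopy methods can take exponentially many steps [8].

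The $O(\sqrt N\log(1/\varepsilon))$ bound goes back to [9], [10]; see [11] for an interior-point method designed for (1). For linear programs, Lee and Sidford [12] replaced $N$ by the rank, which is of order $N$ for a finite blur. The smoothed analyses in [13], [14] control the logarithm and keep the square root. Smaller exponents are known at low accuracy [15], [16], and for special structures such as unit-capacity flows [17] and M-matrices [18].

Several of our tools are borrowed. Weighted paths and the mixed norm of Section III follow [12], although our weights are explicit scalar functions. Proposition 4 adapts the monotonicity argument of Wegner's estimate [19] to the piecewise affine solution map studied in [20]. Margins under perturbation also appear in [13], where the smallest one matters; we use their whole distribution. Randomized regularization parameters appear in [21].

## III. Reweighted Shrinkage Along a Tapered Path

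### A. The Path

Choose $\rho\in(0,1]$, a diagonal matrix $D$ with $\rho I\preceq D\preceq I$, and $\zeta\in(0,\lambda]$. Choose also *widths* $\eta_i>0$ such that

$$\zeta^2g_i\le\eta_i^2\le3\zeta^2g_i,\qquad g_i=[(G+D)^{-1}]_{ii}. \tag{3}$$

Widths can be obtained by sampling, as in [22]. If $n_1,n_2$ are independent standard Gaussian vectors, then $v=(G+D)^{-1}(A^Tn_1+D^{1/2}n_2)$ has covariance $(G+D)^{-1}$. Let $\eta_i^2$ be $2\zeta^2$ times the mean of $v_i^2$ over $m$ samples. By the chi-square tail bound, (3) fails with probability at most $2Ne^{-m/32}$.

For $t\in(0,1]$ and a positive vector $u=(u^+,u^-)\in\mathbb R^{2N}$, define

$$\mu=t\zeta^2,\qquad\theta=u^+-u^-,\qquad z=b-(G+tD)\theta,\qquad s_i^\pm=\lambda_i\mp z_i.$$

The index $j$ runs over the $2N$ pairs $(u_j,s_j)$. The two pairs of coefficient $i$ are called *partners*, and both have width $\eta_j=\eta_i$. The tapered path is defined by

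$$u_js_j=\mu w_j,\qquad w_j=\Big(1+\frac{u_j}{\eta_j}\Big)^{-2}\Big(1+\frac{s_j}{\zeta}\Big)^{-2}. \tag{4}$$

The ordinary central path has $w_j=1$ and $D=0$.

*Definition 1:* Suppose $u,s>0$. Let $\omega_j=u_js_j/\mu$, let $r_j=\log(\omega_j/w_j)$, and let

$$\|v\|_\omega=\max\Big\{\|v\|_\infty,\ \Big(\sum_j\omega_jv_j^2\Big)^{1/2}\Big\}.$$

The point $(u,t)$ is *centered* if $\|r\|_\omega\le c_0$, where $c_0=10^{-5}$.

### B. Update Rule

At a centered point, compute

$$\kappa=1+\sum_j\omega_j+\frac{\theta^TD\theta}{\zeta^2},\qquad \delta=\frac{c_0}{\sqrt\kappa},\qquad t'=(1-\delta)t.$$

Put $r'_j=r_j-\log(1-\delta)$, $G'=G+t'D$, and $e=\delta tD\theta$. Moving to $(u+\Delta u,t')$ changes $z$ by exactly

$$\Delta z=e-G'\Delta\theta. \tag{5}$$

We choose $\Delta u$ by linearizing the logarithm of (4):

$$\varphi_j\frac{\Delta u_j}{u_j}+\chi_j\frac{\Delta s_j}{s_j}=-r'_j,\qquad
\varphi_j=1+\frac{2u_j}{\eta_j+u_j},\quad \chi_j=1+\frac{2s_j}{\zeta+s_j}. \tag{6}$$

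### C. Solving the Update Equation

Since $\Delta s_i^\pm=\mp\Delta z_i$, equation (6) gives $\Delta\theta=E\Delta z+v$. Here $E$ is diagonal, and $E_{ii}>0$ is the sum of $u_j\chi_j/(s_j\varphi_j)$ over the two partners. The entry $v_i$ is $u_jr'_j/\varphi_j$ for the minus pair, less the same quantity for the plus pair. Substituting (5) yields

$$(G+t'D+E^{-1})\,\Delta\theta=e+E^{-1}v. \tag{7}$$

This is one IRS system with finite weights. Equations (5) and (6) then give $\Delta u$.

### D. Convergence

The quantity that controls the method is

$$K=1+\frac{\theta^{*T}D\theta^*}{\zeta^2}+20\Psi+\frac{20N\zeta^2}{\lambda^2},\qquad
\Psi=\sum_i\Big(1+\frac{|\theta_i^*|}{\eta_i}\Big)^{-2}\Big(1+\frac{h_i^*}{\zeta}\Big)^{-2}. \tag{8}$$

The sum $\Psi$ is a soft count of the coefficients whose magnitude and slack are both small. The algorithm does not need to know $K$.

*Proposition 1:* The update (6) maps centered points to centered points.

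*Proposition 2:* At every centered point, $\kappa\le K$ and $L(\theta)-L(\theta^*)\le\mu K$.

*Proposition 3:* A centered point with $t=1$ can be found with $O(\rho^{-1/2}\log\Lambda)$ products, where $\Lambda=NK\lambda/(\rho\zeta)$.

After $k$ updates, $t\le\exp(-c_0k/\sqrt K)$. The three propositions therefore give the following result.

**Theorem 1:** *Let $\|A\|_2\le1$, let $y$ be arbitrary, and let widths satisfying (3) be given. For every $\varepsilon\in(0,1)$, the method attains $L(\theta)-L(\theta^*)\le\varepsilon\lambda^2$ after*

$$O\big(\rho^{-1/2}\log\Lambda+\sqrt K\log(2K/\varepsilon)\big)$$

*calls.*

The two costs are added, not multiplied. A small $\rho$ makes the IST stage longer, but allows a small $K$ if few coefficients are near the singularity.

## IV. Singularities and Noise

Let $\mathcal N(\gamma)$ be the number of eigenvalues of $G$ that are at most $\gamma$. In this section $\xi>0$ is fixed, and $S$ is the support of $\theta^\xi$.

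*Proposition 4:* Fix the $\lambda_i$ and positive numbers $\eta_i,\zeta,\gamma$. With expectations over the noise,

$$\mathbb E\sum_{i\in S}\Big(1+\frac{|\theta_i^\xi|}{\eta_i}\Big)^{-2}\le\frac1\sigma\sum_i\eta_i+\xi\,\mathbb E\operatorname{tr}(G_{SS}+\xi I)^{-1}, \tag{9}$$

$$\mathbb E\sum_{i\notin S}\Big(1+\frac{h_i^\xi}{\zeta}\Big)^{-2}\le\mathcal N(\gamma)+\frac{N\zeta}{\sigma\gamma}. \tag{10}$$

When $A$ has a large null space, (10) says little. Randomizing the penalty repairs this.

*Definition 2:* The penalty is *$\tau$-randomized* if the $\lambda_i$ are independent of each other and of the noise, and each has an absolutely continuous density $p$ on $\mathbb R$, supported in $[\lambda,2\lambda]$, with $\int (p')^2/p\le\tau^{-2}$.

For example, a raised-cosine density on an interval of length $2\pi\tau\le\lambda$ qualifies.

*Proposition 5:* Fix $y$, and let the penalty be $\tau$-randomized. For every measurable $\phi\ge0$ and every $i$,

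$$\mathbb E\big[\phi(h_i^\xi)\,1_{i\notin S}\big]\le\frac1\tau\int_0^\infty\phi. \tag{11}$$

Moreover,

$$\mathbb E\operatorname{tr}(G_{SS}+\xi I)^{-1}\le\frac1\tau\big(N\,\mathbb E\|\theta^*\|^2\big)^{1/2}. \tag{12}$$

## V. Complexity Below the Square Root

For a target exponent $\nu\in(1/4,1/2)$, we use

$$\rho=N^{-2\nu},\qquad \zeta=\lambda\rho\sqrt N. \tag{13}$$

Throughout this section, $\beta\in(0,1)$ is a failure probability, and $C_\beta$ depends only on $\beta$. Probabilities include the sampling of the widths.

### A. Operators With Few Small Singular Values

**Theorem 2:** *Let $\|A\|_2\le1$ and $\lambda_i=\lambda$. Suppose that, for some $c\ge1$ and $\alpha\in(0,1/2]$,*

$$\mathcal N(\gamma)\le cN\gamma^\alpha\qquad\text{for all }\gamma\ge1/N. \tag{14}$$

*Let $P\ge1$ satisfy $\lambda\le P\sigma$ and $\mathbb E\|\theta^*\|^2\le P^2\lambda^2N$. Take $\nu=7/(14+4\alpha)$ and $D=\rho I$. With probability at least $1-\beta$, for all $\varepsilon\in(0,1)$ simultaneously, the method attains $L(\theta)-L(\theta^*)\le\varepsilon\lambda^2$ within*

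$$C_\beta\,P\sqrt c\;N^{\nu}\log(cPN/\varepsilon)$$

*calls.*

For orthogonal $W$, the ratio $\|\theta^*\|^2/N$ is the mean squared pixel value of the restored image. The next proposition shows that (14) holds for all finite blurs.

*Proposition 6:* Let $W$ be orthogonal, and let $H$ be circular convolution of $\sqrt N\times\sqrt N$ images with a fixed nonzero kernel of size $(d+1)\times(d+1)$, where $d\ge1$. Then (14) holds with $\alpha=1/(4d)$ and with $c$ depending only on the kernel. For a uniform square kernel, it also holds with $\alpha=1/2$ and $c=O(\log N)$.

Thus, for bounded $P$, the $9\times9$ uniform blur needs $N^{7/16}$ calls, up to logarithmic factors. A polynomial gain over $\sqrt N$ persists when $P$ grows like $N^{a}$ with $a<1/16$.

### B. Arbitrary Operators

We now let a preliminary solution shape $D$. Compute $\tilde h_i\in[0,2\lambda]$ with $|\tilde h_i-h_i^\rho|\le\lambda\rho$, and set

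$$D_{ii}=\rho+\tilde h_i/(4\lambda). \tag{15}$$

This regularizes strongly the coefficients that appear to be zero, without locking them at zero.

**Theorem 3:** *Let $A$ be any matrix with $\|A\|_2\le1$, and let the penalty be $\tau$-randomized. Let $P\ge1$ satisfy $\lambda\le P\min\{\sigma,\tau\}$ and $\mathbb E\|\theta^*\|_\infty^2\le P^2\lambda^2$. Take $\nu=4/9$ and $D$ as in (15). With probability at least $1-\beta$, the minimizer of (1) is unique, and the method, followed by one system on the identified support, finds it exactly within*

$$C_\beta\,P^{3/2}N^{4/9}\log(PN)$$

*calls.*

## VI. Summary of the Algorithm and Computational Cost Analysis

Table I lists the stages. Each stores $O(1)$ vectors, apart from the memory used by the linear solver.

**TABLE I.** Stages of the algorithm, with logarithmic factors omitted.

| Stage | Computation | Calls |
|---|---|---|
| Preliminary (Theorem 3 only) | Approximate $\theta^\rho$ and form (15) | $\rho^{-1/2}$ products |
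| Widths | Sample to obtain (3) | $O(1)$ systems |
| IST | Reach the path at $t=1$ | $\rho^{-1/2}$ products |
| IRS | Repeat (7) | $\sqrt K$ systems |
| Final (Theorem 3 only) | Solve on the support | one system |

A product costs $O(N\log N)$ with fast transforms, whereas a system may cost much more. We therefore claim no improvement in total arithmetic over methods that share work between successive systems. The constants are not optimized, and we report no experiments. Unlike the algorithms in [1], the method need not decrease $L$ at every step.

## VII. Concluding Remarks

The singularity of the ℓ₁ penalty is costly only for the coefficients that lie close to it, and noise limits their number. Combining IST and IRS steps turns this fact into bounds below $\sqrt N$, under the size and noise conditions of Theorems 2 and 3.

We have not shown that observation noise alone suffices for every operator, and we do not know the optimal exponents. The limit $\lambda\to0$, which leads to linear programming, is also outside our results, since $P$ then diverges.

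## Appendix A: Proofs

### A.1. Proof of Proposition 1

Let $p_j=\Delta u_j/u_j$ and $q_j=\Delta s_j/s_j$. Since $\|\mathbf 1\|_\omega\le\sqrt\kappa$ and $|\log(1-\delta)|\le2\delta$, we have $\|r'\|_\omega\le3c_0$. From $\theta^TD\theta\le\kappa\zeta^2$, $D\preceq I$, and $G'\succeq t'D$, we obtain

$$\|e\|\le c_0\zeta,\qquad e^TG'^{-1}e\le2c_0^2\mu.$$

*Weighted bound.* By (5),

$$2\Delta u^T\Delta s=-2\Delta\theta^T\Delta z\ge\Delta\theta^TG'\Delta\theta-e^TG'^{-1}e.$$

Square (6) and divide by $\varphi_j\chi_j$. Since $\varphi_j,\chi_j\in[1,3]$, this gives $r_j'^2\ge(p_j^2+q_j^2)/3+2p_jq_j$. Multiplying by $\omega_j$ and summing,

$$\frac13\sum_j\omega_j(p_j^2+q_j^2)+\frac{\Delta\theta^TG'\Delta\theta}{\mu}\le11c_0^2. \tag{16}$$

We have $t'(G+D)\preceq G'\preceq2I$ and $|\Delta\theta_i|^2\le[G'^{-1}]_{ii}\,\Delta\theta^TG'\Delta\theta$. Hence (3), (5), and (16) imply

$$|\Delta\theta_i|\le5c_0\eta_i,\qquad|\Delta z_i|\le6c_0\zeta. \tag{17}$$

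*Uniform bound.* There are three cases.

a) Suppose $s_j\ge\zeta$. Then $|q_j|\le6c_0$ by (17), and $|p_j|\le21c_0$ by (6).

b) Suppose $s_j<\zeta$ and $u_j\le\eta_j$. Then $w_j\ge1/16$, so $\omega_j\ge1/17$. By (16), $|p_j|,|q_j|\le24c_0$.

c) Suppose $s_j<\zeta$ and $u_j>\eta_j$, and let $i$ be the coefficient of $j$. The partner $k$ has $s_k=2\lambda_i-s_j\ge\zeta$, so $|p_k|\le21c_0$ by case a). Also $w_k\le1/4$ and $g_i\ge1/2$, so $u_k=\mu\omega_k/s_k\le\zeta/2\le\eta_j$. Therefore
$$|\Delta u_j|\le|\Delta\theta_i|+|\Delta u_k|\le26c_0\eta_j.$$
Thus $|p_j|\le26c_0$, and (6) gives $|q_j|\le81c_0$.

In every case $|p_j|,|q_j|\le81c_0$. The new $u$ and $s$ are therefore positive, and the new $\omega_j$ is at most twice the old one.

*New residual.* By (6), the new residual consists only of Taylor remainders of logarithms. Since $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, its $j$th entry has magnitude at most $3(p_j^2+q_j^2)$. Its maximum norm is at most $6\cdot81^2c_0^2<c_0$. By (16), its new weighted norm is at most

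$$\big(2\cdot9\cdot2\cdot81^2\cdot33\big)^{1/2}c_0^2<c_0.\qquad\blacksquare$$

### A.2. Proof of Proposition 2

Let $u^*$ consist of the positive and negative parts of $\theta^*$, and let $s_i^{*\pm}=\lambda_i\mp z_i^*$. By (2), $u^*,s^*\ge0$ and $u_j^*s_j^*=0$. Let $w_j^*$ be the weight in (4) evaluated at $(u_j^*,s_j^*)$.

For each $i$, one partner equals $(|\theta_i^*|,h_i^*)$ and the other has $s_j^*\ge\lambda$. Hence

$$\Omega:=\sum_jw_j^*\le\Psi+N\zeta^2/\lambda^2.$$

Next,

$$(u-u^*)^T(s-s^*)=\|A(\theta-\theta^*)\|^2+t\,\theta^TD(\theta-\theta^*)\ge\tfrac t2\big(\theta^TD\theta-\theta^{*T}D\theta^*\big).$$

Equivalently,

$$u^{*T}s+u^Ts^*\le u^Ts+\tfrac t2\big(\theta^{*T}D\theta^*-\theta^TD\theta\big). \tag{18}$$

If $u_j\le u_j^*/2$ or $s_j\le s_j^*/2$, then $u_js_j\le(u_j^*s_j+u_js_j^*)/2$. Otherwise $w_j\le4w_j^*$, because one of $u_j^*,s_j^*$ is zero, and centrality gives $u_js_j\le5\mu w_j^*$. Summing over $j$,

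$$u^Ts\le\tfrac12(u^{*T}s+u^Ts^*)+5\mu\Omega.$$

Together with (18), this yields

$$u^Ts+\tfrac t2\theta^TD\theta\le\tfrac t2\theta^{*T}D\theta^*+10\mu\Omega. \tag{19}$$

Multiplying by $2/\mu$ gives $\kappa\le K$.

Finally, $s$ is the gradient, with respect to $u$, of the convex function

$$\tfrac12\|y-A\theta\|^2+\tfrac t2\theta^TD\theta+\sum_i\lambda_i(u_i^++u_i^-).$$

This function is at least $L(\theta)$ at $u$, and equals $L(\theta^*)+\frac t2\theta^{*T}D\theta^*$ at $u^*$. By convexity and (19),

$$L(\theta)-L(\theta^*)\le u^Ts+\tfrac t2\theta^{*T}D\theta^*\le\mu K.\qquad\blacksquare$$

### A.3. Proof of Proposition 3

Rescale so that $\zeta=1$, and set $t=1$. For $z_i\in(-\lambda_i,\lambda_i)$, equation (4) determines unique positive values $u_i^\pm(z_i)$. Their difference is an odd increasing bijection onto $\mathbb R$. Its inverse is therefore the derivative of an even convex function $C_i$ with $C_i(0)=0$.

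Let $\bar\theta$ minimize

$$F(\theta)=\tfrac12\theta^T(G+D)\theta-b^T\theta+\sum_iC_i(\theta_i),$$

and put $\bar z=b-(G+D)\bar\theta$. The optimality condition says that $\bar u=u(\bar z)$, with its slacks $\bar s$, solves (4) exactly.

The quadratic part of $F$ is $\rho$-strongly convex and has a $2$-Lipschitz gradient. Accelerated IST with constant momentum, started at zero, therefore satisfies [23, Thm. 10.42]

$$F(\theta^{(k)})-F(\bar\theta)\le\big(1-\sqrt{\rho/2}\big)^k\big(F(0)-F(\bar\theta)+\tfrac\rho2\|\bar\theta\|^2\big).$$

Since $F(0)-F(\bar\theta)\le\|b\|^2/(2\rho)$, strong convexity gives $\|\bar\theta\|\le\|b\|/\rho$ and

$$\|\theta^{(k)}-\bar\theta\|^2\le2(\|b\|/\rho)^2\big(1-\sqrt{\rho/2}\big)^k. \tag{20}$$

It remains to show that an error of $\Lambda^{-O(1)}$ suffices. We have $\|\theta^*\|^2\le K/\rho$ and $\|b\|=\|G\theta^*+z^*\|\le\|\theta^*\|+2\lambda\sqrt N$. Thus $\|b\|$ and $\|\bar\theta\|$ are at most $\Lambda^{O(1)}$.

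For each coefficient, one partner has $\bar s_j\ge1$ and hence $\bar u_j\le1$. Therefore every $\bar u_j$ is at most $1+\|\bar\theta\|$. Also $\bar s_j\le4\lambda$ and $\eta_j\ge1/2$. By (4), all $\bar u_j$ and $\bar s_j$ lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$.

Consider the candidate $u=u\big(b-(G+D)\theta^{(k)}\big)$, with $s$ computed from $u$ as in Section III-A. Along (4), $\log u_j$ is a $3$-Lipschitz function of $\log s_j$. The residual $r_j$ is also $3$-Lipschitz in each of $\log u_j$ and $\log s_j$. Consequently, once $\|\theta^{(k)}-\bar\theta\|\le\Lambda^{-C}$ for a large absolute constant $C$, the candidate is defined, has $s>0$, and satisfies

$$\|r\|_\omega\le\Lambda^{O(1)}\|\theta^{(k)}-\bar\theta\|\le c_0.$$

By (20), this takes $O(\rho^{-1/2}\log\Lambda)$ steps. Testing each candidate costs $O(1)$ products. ■

### A.4. Proof of Proposition 4

We drop the superscript $\xi$. By strong convexity, $\theta$ is Lipschitz in $y$ and in the $\lambda_i$. By (2), it is always given by one of the finitely many affine formulas

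$$\theta_S=(G_{SS}+\xi I)^{-1}\big(b_S-(\lambda_i\operatorname{sign}\theta_i)_{i\in S}\big),\qquad\theta_{S^c}=0. \tag{21}$$

Outside finitely many hyperplanes in $y$, the support and the signs are locally constant.

Let $m_i=\theta_i+z_i$. Then $i\in S$ exactly when $|m_i|>\lambda_i$, and the distance from $|m_i|$ to $\lambda_i$ is $|\theta_i|+h_i$. By (21), the derivative of $m_i$ as $y$ moves along $a_i$ is, almost everywhere,

$$d_i=\begin{cases}1-\xi[(G_{SS}+\xi I)^{-1}]_{ii},&i\in S,\\ G_{ii}-G_{iS}(G_{SS}+\xi I)^{-1}G_{Si},&i\notin S.\end{cases}$$

Both expressions are nonnegative. Thus $m_i$ is nondecreasing on almost every line parallel to $a_i$.

Write $y=y_\perp+va_i$, with $y_\perp$ orthogonal to $a_i$. Given $y_\perp$, the density of $v$ is at most $\|a_i\|/(\sigma\sqrt{2\pi})\le1/(2\sigma)$. A monotone change of variables gives

$$\mathbb E[\phi(m_i)\,d_i]\le\frac1{2\sigma}\int_{\mathbb R}\phi\qquad\text{for every measurable }\phi\ge0. \tag{22}$$

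If $a_i=0$, then $d_i=0$ and (22) is trivial.

Let $\psi_i\in(0,1]$ denote the summand in (9) or (10). Inequality (22) gives

$$\mathbb E[\psi_id_i1_{i\in S}]\le\eta_i/\sigma,\qquad\mathbb E[\psi_id_i1_{i\notin S}]\le\zeta/\sigma. \tag{23}$$

For $i\in S$ we have $\psi_i\le\psi_id_i+(1-d_i)$, and summing proves (9).

For (10), take any $T\subseteq S^c$. The numbers $d_i$, $i\in T$, are the diagonal entries of the matrix $\Sigma$ defined by

$$v^T\Sigma v=\min_{v'}\ \|A_Tv+A_Sv'\|^2+\xi\|v'\|^2.$$

The minimizing $v'$ is linear in $v$. If $\Sigma$ has $k$ eigenvalues at most $\gamma$, the corresponding vectors $(v,v')$ span a $k$-dimensional space on which the Rayleigh quotient of $G$ is at most $\gamma$. Thus $k\le\mathcal N(\gamma)$, and

$$\sum_{i\in T}d_i\ge\gamma\big(|T|-\mathcal N(\gamma)\big).$$

Apply this to $T=\{i\notin S:\psi_i>\ell\}$ and integrate over $\ell\in(0,1)$. The result is

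$$\sum_{i\notin S}\psi_i\le\mathcal N(\gamma)+\frac1\gamma\sum_{i\notin S}\psi_id_i.$$

Now (23) proves (10). ■

### A.5. Proof of Proposition 5

Each density satisfies $\sup p\le\frac12\int|p'|\le1/(2\tau)$, by the Cauchy–Schwarz inequality. Condition on all the parameters except $\lambda_i$.

If $i\notin S$, then $\theta^\xi$ also solves the problem with the constraint $\theta_i=0$, which does not involve $\lambda_i$. On this event, $h_i^\xi$ equals $\lambda_i$ minus a constant. This proves (11).

By (21), the derivative of $|\theta_i^\xi|$ with respect to $\lambda_i$ is almost surely $-[(G_{SS}+\xi I)^{-1}]_{ii}$ if $i\in S$, and zero otherwise. Integrating by parts,

$$\mathbb E\big[[(G_{SS}+\xi I)^{-1}]_{ii}1_{i\in S}\big]=\mathbb E\Big[|\theta_i^\xi|\,\frac{p'(\lambda_i)}{p(\lambda_i)}\Big]\le\frac1\tau\big(\mathbb E|\theta_i^\xi|^2\big)^{1/2}.$$

Summing over $i$ and using $\|\theta^\xi\|\le\|\theta^*\|$ proves (12). ■

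### A.6. Proof of Theorem 2

Put $f=N^{2\nu-1}$. Then $\zeta^2=\lambda^2\rho/f$, $\rho^\alpha=f^{7/2}$, and $\rho\ge1/N$. By (14),

$$\operatorname{tr}(G+\rho I)^{-1}=\int_0^\infty\frac{\mathcal N(\gamma)}{(\gamma+\rho)^2}\,d\gamma\le cN\int_0^\infty(\gamma+\rho)^{\alpha-2}d\gamma\le2cN\rho^{\alpha-1}.$$

Since $K$ increases with the widths, it suffices to bound it for the deterministic values $\eta_i=\zeta\sqrt{3g_i}$. For these, the Cauchy–Schwarz inequality gives

$$\sum_i\eta_i\le\lambda N\sqrt{6c\rho^\alpha/f}\le\sqrt{6c}\,\lambda Nf.$$

Take $\gamma=f^{1/\alpha}\ge\rho$. Then $\mathcal N(\gamma)\le cNf$. Since $\alpha\le1/2$, we also have $\zeta/\gamma=\lambda f^{3/(4\alpha)-1/2}\le\lambda f$.

Add (9) and (10), and let $\xi\to0$. The left side tends to $\mathbb E\Psi$ by bounded convergence. By interlacing, the trace term in (9) is at most $\xi\operatorname{tr}(G+\xi I)^{-1}$, which tends to $\mathcal N(0)\le cNf$. Hence

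$$\mathbb E\Psi\le\big(2c+P\sqrt{6c}+P\big)Nf.$$

The other terms of (8) satisfy $\rho\,\mathbb E\|\theta^*\|^2/\zeta^2\le P^2Nf$ and $N\zeta^2/\lambda^2\le Nf$. Therefore $\mathbb EK=O(cP^2N^{2\nu})$.

By Markov's inequality, $K=O(cP^2N^{2\nu}/\beta)$ with probability at least $1-\beta/2$. With $O(\log(N/\beta))$ samples, (3) holds with probability at least $1-\beta/2$. Since $\rho^{-1/2}=N^\nu$, Theorem 1 completes the proof. ■

### A.7. Proof of Proposition 6

Let $m=\sqrt N$. The eigenvalues of $G$ are $|Q(v_1,v_2)|^2$, where $v_1,v_2$ range over the $m$th roots of unity and $Q$ is a nonzero polynomial of degree at most $d$ in each variable. Let $Q_1(v_1)$ be its leading coefficient in $v_2$, and let $q$ be the leading coefficient of $Q_1$.

Take $0<\ell\le1$. Suppose that $v_1$ is farther than $\ell$ from the roots of $Q_1$, and that $v_2$ is farther than $\ell$ from the roots of $Q(v_1,\cdot)$. Factoring both polynomials gives $|Q|\ge|q|\ell^{2d}$. Only $O(dm(m\ell+1))$ grid points violate these conditions. Hence $\mathcal N(\gamma)=O(N\gamma^{1/(4d)}+\sqrt N)$, which gives (14).

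For a uniform kernel, $Q=Q_0(v_1)Q_0(v_2)$, where $Q_0$ has simple roots and $|Q_0|\le1$ on the unit circle. For $\ell\ge1/m$, only $O(m\ell)$ roots of unity have $|Q_0|\le\ell$.

If $|Q|\le\ell$, then either $|Q_0(v_1)|\le\ell$, or

$$|Q_0(v_1)|\le2^{k+1}\ell\quad\text{and}\quad|Q_0(v_2)|\le2^{-k}$$

for some integer $0\le k\le\log_2(1/\ell)$. Each of these $O(\log N)$ cases contains $O(N\ell)$ points. Taking $\ell=\sqrt\gamma$ completes the proof. ■

### A.8. Proof of Theorem 3

Put $f=N^{-1/9}$, so that $\rho=f^8\le1/2$ and $\zeta^2=\lambda^2f^7$. The estimate (20) applies equally to the problem defining $\theta^\rho$. Thus $\tilde h$ costs $O\big(\rho^{-1/2}\log(N+\|\theta^*\|/\lambda)\big)$ products. By (15), $D\preceq I$ and

$$\max\{\rho,\ h_i^\rho/(4\lambda)\}\le D_{ii}\le2\rho+h_i^\rho/(4\lambda).$$

*The regularization term.* By (2),

$$\sum_ih_i^\rho|\theta_i^*|\le(\theta^*-\theta^\rho)^T(z^*-z^\rho)\le\rho\,(\theta^\rho)^T(\theta^*-\theta^\rho)\le\frac\rho4\|\theta^*\|^2.$$

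Writing $R=\|\theta^*\|_\infty/\lambda$, we obtain

$$\theta^{*T}D\theta^*/\zeta^2\le NfR^2(2+R). \tag{24}$$

*The widths.* Let $S$ be the support of $\theta^\rho$, and let $U=\{i\notin S:h_i^\rho\le4\lambda\sqrt\rho\}$. Form $\hat D$ by adding $\sqrt\rho$ to the entries of $D$ indexed by $U$. Then $\hat D_{ii}\ge\sqrt\rho$ for all $i\notin S$. For every $v$,

$$v_S^T(G_{SS}+\rho I)v_S+\|v_{S^c}\|^2\le2\|Av\|^2+\rho\|v_S\|^2+3\|v_{S^c}\|^2\le\frac3{\sqrt\rho}\,v^T(G+\hat D)v.$$

The matrix $(G+D)^{-1}-(G+\hat D)^{-1}$ is positive semidefinite, with rank at most $|U|$ and norm at most $1/\rho$. Therefore

$$\operatorname{tr}(G+D)^{-1}\le\frac{|U|}\rho+\frac3{\sqrt\rho}\Big(N+\operatorname{tr}(G_{SS}+\rho I)^{-1}\Big).$$

By (11), $\mathbb E|U|\le4PN\sqrt\rho$. By (12), the last trace has mean at most $P^2N$. Hence $\mathbb E\sum_ig_i\le10P^2Nf^{-4}$.

*The sum $\Psi$.* Let $\Psi_0$ be $\Psi$ with every width replaced by $\lambda f$. Under (3), at most $3f^5\sum_ig_i$ widths exceed $\lambda f$, so

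$$\Psi\le\Psi_0+3f^5\sum_ig_i.$$

The last term has mean at most $30P^2Nf$.

To bound $\Psi_0$, apply (9) conditionally on the $\lambda_i$, and apply (11) with $\phi(h)=(1+h/\zeta)^{-2}$. The trace term in (9) is at most $\xi P^2N$ on average, by (12). Letting $\xi\to0$ gives

$$\mathbb E\Psi_0\le N\lambda f/\sigma+N\zeta/\tau\le2PNf.$$

Now apply Markov's inequality to $R^2$, $\Psi_0$, and $\sum_ig_i$, and use (24). With probability at least $1-\beta/2$, the widths satisfy (3), $R\le C_\beta P$, and $K\le C_\beta P^3N^{8/9}$. On this event, Theorem 1 gives a gap of $\varepsilon\lambda^2$ within $C_\beta P^{3/2}N^{4/9}\log(PN/\varepsilon)$ calls.

*Exact termination.* Let $\ell=\beta\tau/N$. The density bound in A.5 forces $\tau\le\lambda/2$, so $\ell\le\lambda$.

All minimizers of $L$ share the same vector $A\theta$. If one of them has $\theta_i=0$, this vector is also the fitted vector of the problem constrained by $\theta_i=0$, which does not involve $\lambda_i$. As in A.5, the probability that this happens while $h_i^*\le\ell$ is at most $\ell/(2\tau)$.

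Let $S^*=\{i:h_i^*=0\}$. By a union bound, with probability at least $1-\beta/2$, every minimizer has support exactly $S^*$, and $h_i^*>\ell$ for all $i\notin S^*$.

On this event $A_{S^*}$ is injective. Otherwise, $L$ would stay constant along a null direction until some coordinate in $S^*$ vanished, contradicting the description of the supports. Hence the minimizer is unique.

Finally, for any $\theta$ and $\hat z=b-G\theta$,

$$\|\hat z-z^*\|^2\le\|A(\theta-\theta^*)\|^2\le2\big(L(\theta)-L(\theta^*)\big).$$

Once the gap is at most $\ell^2/32$, we therefore have $S^*=\{i:\lambda_i-|\hat z_i|<\ell/2\}$, and $\hat z$ has the signs of $\theta^*$ on this set. The single system (21), with $\xi=0$, then returns $\theta^*$. It suffices to take $\varepsilon=\beta^2/(32P^2N^2)$, which gives the stated count. ■
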